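\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{A Square-Root Law for Damping Unitary Approximate Message Passing in the E-Step of Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing (AMP) can replace the matrix inversion in the E-step of sparse Bayesian learning (SBL), but it must be damped on difficult matrices. Unitary AMP (UAMP) rotates the measurements in order to avoid this. In this work, we determine how much damping a rotation can save in the worst case. We consider real $M\times N$ matrices, fixed hyperparameters and two constant damping factors. Any unitary transformation and any doubly stochastic averaging of the variances are allowed, provided that they do not depend on the prior precisions. The largest product of damping factors that guarantees convergence is shown to be of order $1/\min\{M,\sqrt N\}$. For square matrices, AMP and the two existing versions of UAMP need a product of order $1/N$, while a version that averages only one variance vector attains the optimal order $1/\sqrt N$. We also show that the complete UAMP-SBL algorithm, with hyperparameter learning, diverges exponentially on certain large matrices of condition number $\sqrt5$, for $4$-sparse signals in a range of amplitudes.
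\end{abstract}

\section{Introduction}

We study the computation of the posterior mean in sparse Bayesian learning (SBL) \cite{tipping} for the linear model $\mb y=\mb{Ax}+\mb w$, where $\mb A$ has size $M\times N$. SBL gives each element of $\mb x$ a Gaussian prior with its own precision. It alternates between finding the posterior of $\mb x$ (the E-step) and updating the precisions. A sparse estimate emerges when most precisions become very large, so the E-step has to be solved for highly unequal precisions that are not known in advance.

Approximate message passing (AMP) \cite{dmm,gamp} offers an E-step that uses only matrix-vector products, but it may diverge. Rangan \emph{et al.} \cite{rsfs} introduced two damping factors $\theta_s,\theta_x\in(0,1]$ and proved convergence for Gaussian priors when their product is small enough. Their condition holds for all matrices and precisions if $\theta_s\theta_x\le1/\min\{M,N\}$, and damped AMP is the inner loop of the SBL algorithm in \cite{ggamp}. Other remedies include adaptive damping \cite{vila}, sequential updates \cite{swamp} and vector AMP \cite{vamp}.

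Guo and Xi \cite{guoxi} proposed to multiply the model by a unitary matrix, taken from the singular value decomposition (SVD) of $\mb A$, before running AMP. The result is known as unitary AMP (UAMP). It converges without damping for every matrix if the Gaussian priors have a common variance.\footnote{Theorem 1 of \cite{guoxi} is stated for general Gaussian priors. Its proof uses, in (16) there, the same scalar gain for all elements of $\mb x$, which agrees with the algorithm when the prior variances are equal.} Luo \emph{et al.} \cite{luo} built the undamped UAMP-SBL algorithm on this idea and found it very robust in simulations. They also observed that the transformation stabilizes the algorithm of \cite{ggamp}. The accuracy of the variances of UAMP under unequal priors was studied in \cite{zhao}. To our knowledge, it has not been determined how much any unitary transformation can improve the worst-case guarantee of \cite{rsfs} for the unequal precisions of SBL, or whether the SVD is the right choice.

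In this work, we answer these questions for the real-valued E-step with constant damping factors. We allow the transformation and the averaging of the variances to depend on $\mb A$, but not on the precisions. We construct a matrix on which every such choice requires $\theta_s\theta_x=O(1/\min\{M,\sqrt N\})$. The construction uses Kashin's theorem \cite{kashin}. We then show that $\theta_s\theta_x=1/\sqrt N$ always suffices if the SVD is used and only one of the two variance vectors is averaged. Together with \cite{rsfs}, this determines the optimal order for all $M,N\ge2$. The two versions of UAMP in \cite{luo} average neither or both vectors, and on square matrices both need $\theta_s\theta_x=O(1/N)$ in the worst case. Finally, we give an example with large $N$ and a restricted range of signal amplitudes in which UAMP-SBL itself diverges from its prescribed initialization.

Section II reviews the E-step and damped (U)AMP. Section III contains the lower bound on damping and the matching algorithm. Section IV compares the averaging rules, and Section V treats learned hyperparameters. The bounds are evaluated in Section VI, and Section VII concludes the paper. Proofs are given in the appendices.

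All data are real, so a unitary matrix is an orthogonal matrix. Element-wise product, division and squaring are written $\mb a\cdot\mb b$, $\mb a./\mb b$ and $|\mb A|^{.2}$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\preceq$ for the positive semidefinite order. For an index set $\cS$, $\one_{\cS}$ is its indicator vector and $\mb A_{\cS}$ is the corresponding column submatrix. Measurement matrices are assumed to have no zero column.

\section{Background}

\subsection{The E-Step of Sparse Bayesian Learning}

Let the noise be white and Gaussian with precision $\beta>0$, and let $x_n$ have a zero-mean Gaussian prior with precision $\gamma_n>0$. With $\mb\Gamma=\Diag(\bgam)$, the posterior mean is
\begin{equation}
\mb x^\star=(\beta\mb A^T\mb A+\mb\Gamma)^{-1}\beta\mb A^T\mb y .
\end{equation}
It is unchanged if $(\mb A,\mb y)$ is replaced by
\begin{equation}
\bPhi=\mb{QA},\qquad \mb r=\mb{Qy},
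\end{equation}
where $\mb Q$ is unitary. UAMP takes $\mb Q=\mb U^T$, where $\mb A=\mb{U\Lambda V}$ is an SVD. The transformation is computed once and reused for all $\bgam$, since recomputing it would cost about as much as the matrix inversion.

\subsection{Damped (U)AMP}

Algorithm \ref{alg} is the damped Gaussian AMP of \cite{rsfs,ggamp} applied to the transformed model, with general matrices $\mb S_p$ and $\mb S_q$ in the variance updates.

\begin{algorithm}
\caption{Damped (U)AMP for the E-step}
\label{alg}
Choose $\btau_x^0>\mb 0$, $\hx^0$ and $\mb s^{-1}$. For $t=0,1,\dots$
\begin{algorithmic}[1]
\STATE $\btau_p=\mb S_p\btau_x^t$
\STATE $\mb p=\bPhi\hx^t-\btau_p\cdot\mb s^{t-1}$
\STATE $\btau_s=\one./(\btau_p+\beta^{-1}\one)$
\STATE $\mb s^t=(1-\theta_s)\mb s^{t-1}+\theta_s\btau_s\cdot(\mb r-\mb p)$
\STATE $\one./\btau_q=\mb S_q^T\btau_s$
\STATE $\mb q=\hx^t+\btau_q\cdot(\bPhi^T\mb s^t)$
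\STATE $\btau_x^{t+1}=\btau_q./(\one+\btau_q\cdot\bgam)$
\STATE $\hx^{t+1}=(1-\theta_x)\hx^t+\theta_x\mb q./(\one+\btau_q\cdot\bgam)$
\end{algorithmic}
\end{algorithm}

We call $(\mb S_p,\mb S_q)$ an \emph{averaging rule} if each of the two matrices has the form $\mb P|\bPhi|^{.2}\mb P'$, with its own doubly stochastic $\mb P$ and $\mb P'$. This covers scalar step size AMP and averaging over arbitrary blocks of rows or columns. Let $\bm\lambda=|\bPhi|^{.2}\one$. Three rules are of particular interest:
\begin{itemize}
\item the \emph{vector rule}, $\mb S_p=\mb S_q=|\bPhi|^{.2}$;
\item the \emph{half-averaged rule}, $\mb S_p=\bm\lambda\one^T/N$ and $\mb S_q=|\bPhi|^{.2}$;
\item the \emph{fully averaged rule}, $\mb S_p=\mb S_q=\bm\lambda\one^T/N$.
\end{itemize}
AMP is the vector rule with $\mb Q=\mb I$. With $\mb Q=\mb U^T$, the vector rule and the fully averaged rule give the algorithms called UAMPv1 and UAMPv2 in \cite{luo}. The half-averaged rule appears as an intermediate step in the derivation of \cite{guoxi}.

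\section{Limits of the Unitary Transformation}

\subsection{Problem Formulation and Convergence Conditions}

A \emph{design} for $\mb A$ consists of a unitary matrix $\mb Q$ and an averaging rule. For every design and every $(\bgam,\beta)$, the variances in Algorithm \ref{alg} tend to a unique limit, which does not depend on $\mb y$ or on the damping (see Appendix A). At this limit, put $\mb T_s=\Diag(\btau_s)$, $\mb T_x=\Diag(\btau_x)$ and
\begin{equation}
\tilde{\bPhi}=\mb T_s^{1/2}\bPhi\mb T_x^{1/2},\qquad \mu=\|\tilde{\bPhi}\|^2 .
\label{mu}
\end{equation}

We say that the algorithm \emph{converges} if $\hx^t\to\mb x^\star$ for all $\mb y$ and all initializations. We say that it \emph{diverges} if, with the variances started at their limit and with any fixed $(\hx^0,\mb s^{-1})$, the sequence $\hx^t$ is unbounded for almost every $\mb y$.

\begin{proposition}
\label{crit}
For any design, Algorithm \ref{alg} converges if $\theta_s\theta_x\mu<(2-\theta_s)(2-\theta_x)$, and it diverges if $\theta_s\theta_x\mu>4$.
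\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

The matrix $\tilde{\bPhi}$ is taken from \cite{rsfs}, where the sufficient condition $\theta_s\theta_x\mu<1$ is proved, as well as a converse for equal precisions and scalar step sizes. Proposition \ref{crit} extends those results to the setting needed here. As observed in \cite{rsfs}, under the vector rule the squared row and column norms of $\tilde{\bPhi}$ are $\tau_{s,m}\tau_{p,m}<1$ and $\tau_{x,n}/\tau_{q,n}<1$. For that rule, therefore,
\begin{equation}
\mu<\min\{M,N\}.
\label{old}
\end{equation}

Let $\vartheta(M,N)$ be the supremum of the numbers $\vartheta$ with the following property: every $M\times N$ matrix has a design and damping factors with $\theta_s\theta_x\ge\vartheta$ for which Algorithm \ref{alg} converges for all $(\bgam,\beta)$. If a suitable transformation always removed the need for damping, $\vartheta(M,N)$ would equal $1$.

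\subsection{A Matrix That Is Difficult for Every Design}

For $M,N\ge2$, define
\begin{equation}
k=\big\lfloor\min\{M/2,\sqrt{N/2}\}\big\rfloor\ \ge\ \tfrac14\min\{M,\sqrt N\}.
\label{k}
\end{equation}

\begin{theorem}
\label{lower}
There are absolute constants $c_1,C_1>0$ for which the following holds. For all $M,N\ge2$, there exist an $M\times N$ matrix $\mb A$ and disjoint index sets $\cS_1,\dots,\cS_J$ of size $k$ such that:
\begin{enumerate}
\item[(a)] The columns of $\mb A$ have unit norm, its nonzero singular values differ by a factor of at most $\sqrt2$, and $\mb A_{\cS_i}^T\mb A_{\cS_i}=\frac12(\mb I+\one\one^T)$ for all $i$.
\item[(b)] Let $\beta=1$ and $g\ge N$, and let $\bgam^{(i)}$ equal $1$ on $\cS_i$ and $g$ elsewhere. For every design, there are at least $c_1J$ indices $i$ for which Algorithm \ref{alg} with precisions $\bgam^{(i)}$ diverges whenever $\theta_s\theta_x>C_1/k$.
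\item[(c)] If $M=N$, then for these indices and all damping factors, the limiting linear recursion of $(\mb s^{t-1},\hx^t)$ has spectral radius at least $1-\sqrt{2C_1/k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The following remarks explain the example.
\begin{enumerate}
\item[1.] The difficulty does not come from a spread of the singular values of $\mb A$. For $M=2k$ and $N=2k^2$, the matrix satisfies $\mb{AA}^T=k\mb I$.
\item[2.] Each $\bgam^{(i)}$ is easy on its own. Use the vector rule and a $\mb Q$ that makes $\bPhi_{\cS_i}\bPhi_{\cS_i}^T$ diagonal. The proof shows that $\tau_{x,n}\in[1/2,1]$ on $\cS_i$ and $\tau_{x,n}\le1/N$ elsewhere. Hence $\bPhi\mb T_x\bPhi^T\preceq\bPhi_{\cS_i}\bPhi_{\cS_i}^T+\mb I\preceq2\mb T_s^{-1}$, so $\mu\le2$. This $\mb Q$ concentrates the common direction of the columns in $\cS_i$ on one row. No single $\mb Q$ can come close to doing so for all the sets.
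\item[3.] The damping in (b) and (c) may be tuned with knowledge of $\bgam^{(i)}$. A random design does not help either, because a constant fraction of a fixed list of precision vectors defeats each design.
\end{enumerate}

\subsection{A Matching Algorithm}

We call Algorithm \ref{alg} with $\mb Q=\mb U^T$ and the half-averaged rule \emph{half-averaged UAMP}. It takes Line 1 from UAMPv2 and Line 5 from UAMPv1.

\begin{theorem}
\label{upper}
Half-averaged UAMP has $\mu<\sqrt N$ for all $\mb A$, $\bgam$ and $\beta$. It therefore converges whenever
\begin{equation}
\theta_s\theta_x\sqrt N\le(2-\theta_s)(2-\theta_x),
\end{equation}
and in particular for $\theta_s=\theta_x=2/(1+N^{1/4})$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

We use Theorem \ref{upper} when $M\ge\sqrt N$, and \eqref{old} otherwise. Combining this with Theorem \ref{lower} and \eqref{k} gives the main result.

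\begin{corollary}
For all $M,N\ge2$,
\begin{equation}
\frac1{\min\{M,\sqrt N\}}\le\vartheta(M,N)\le\frac{4C_1}{\min\{M,\sqrt N\}} .
\end{equation}
\end{corollary}

Thus, for $M\le\sqrt N$, no design improves on the worst-case guarantee of AMP by more than a constant factor. For $M$ proportional to $N$, the best possible improvement is of order $\sqrt N$, and the SVD achieves it.

\subsection{Computational Complexity}

Half-averaged UAMP needs one SVD, which is shared by all E-steps. Each iteration takes three matrix-vector products, in Lines 2, 5 and 6, compared with four for UAMPv1 and two for UAMPv2. The damping factors in Theorem \ref{upper} depend only on $N$ and need no tuning.

\section{Impact of Variance Averaging}

The constant in Theorem \ref{lower} comes from Kashin's theorem and is large. For the three rules listed in Section II-B, a different matrix gives a nearly sharp constant. This matrix, like those in Proposition \ref{existing} below, has repeated columns.

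\begin{theorem}
\label{const}
For all $M,N\ge2$, there is an $M\times N$ matrix with unit-norm columns that has the following property. For every unitary $\mb Q$, each of the vector, half-averaged and fully averaged rules, and all damping factors with $\theta_s\theta_x>4/k$, Algorithm \ref{alg} diverges for $\beta=1$ and some $\bgam$.
\end{theorem}

\begin{proposition}
\label{existing}
In each of the following cases, there are an $M\times N$ matrix with unit-norm columns and a vector $\bgam$ for which the damped algorithm diverges with $\beta=1$:
\begin{enumerate}
\item[(a)] AMP, if $\theta_s\theta_x>4/\min\{M,N\}$;
\item[(b)] UAMPv1, if $4$ divides $N$, $M>N/4$ and $\theta_s\theta_x>16/N$;
\item[(c)] UAMPv2, if $M\ge2$, $N\ge3$ and $\theta_s\theta_x>8/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix D for both results.
\end{proof}

Two consequences are worth noting.
\begin{enumerate}
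\item[1.] Let $M\ge\sqrt{2N}$ and $N\to\infty$. Theorem \ref{upper} permits $\theta_s\theta_x=(4-o(1))/\sqrt N$, and Theorem \ref{const} excludes products above $(4\sqrt2+o(1))/\sqrt N$. Among the three rules and all transformations, half-averaged UAMP is thus optimal within a factor $\sqrt2+o(1)$.
\item[2.] On square matrices, UAMPv1 and UAMPv2 have the same worst-case order as AMP. The proof of Theorem \ref{upper} uses two bounds. Averaging in Line 1 bounds the norm of $\bPhi^T\mb T_s\bPhi$, and leaving Line 5 unaveraged bounds the column norms of $\tilde{\bPhi}$. Each existing version guarantees only one of them.
\end{enumerate}

\section{An Example with Learned Hyperparameters}

UAMP-SBL \cite[Algorithm 2]{luo} updates its hyperparameters in every iteration, and one may hope that this suppresses the instability of the E-step. We show that it need not do so.

The algorithm is undamped UAMPv2 with the following additions. Let $\bar\tau_t=\one^T\btau_x^t/N$, and let $\mb z^t=\mb r-\mb p$ in iteration $t$. Before Line 3, $\beta^{-1}$ is replaced by
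\begin{equation}
\sigma_t^2=\frac1M\sum_m\left[\frac{(z_m^t)^2}{\kappa_m^2}+\frac{\bar\tau_t\lambda_m}{\kappa_m}\right],\quad
\kappa_m=1+\frac{\bar\tau_t\lambda_m}{\sigma_{t-1}^2}.
\label{sig}
\end{equation}
Lines 7 and 8 use $\bgam^t$. The precisions and the shape parameter are then updated by
\begin{align}
\gamma_n^{t+1}&=(1+2\epsilon_t)/\big((\hat x_n^{t+1})^2+\bar\tau_{t+1}\big),\label{gam}\\
\epsilon_{t+1}&=\tfrac12\Big[\log\big(\tfrac1N\textstyle\sum_n\gamma_n^{t+1}\big)-\tfrac1N\sum_n\log\gamma_n^{t+1}\Big]^{1/2}.\label{eps}
\end{align}
The prescribed initialization is $\bar\tau_0=\sigma_{-1}^2=1$, $\bgam^0=\one$, $\epsilon_0=0.001$, $\hx^0=\mb0$ and $\mb s^{-1}=\mb0$.

\begin{theorem}
\label{sbl}
There is an absolute constant $C_2$ for which the following holds. Let $\mb A$ be any $N\times N$ matrix with
\begin{equation}
\mb A^T\mb A=\mb W=\begin{bmatrix}\frac12(\mb I_4+\one\one^T)&\mb0\\ \mb0&\mb I_{N-4}\end{bmatrix}.
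\end{equation}
Let $\mb x=\xi\mb v$, where $\mb v=\frac12(1,1,1,1,0,\dots,0)^T$. If
\begin{equation}
C_2\sqrt N\le\xi\le N^{3/4}/C_2,\qquad\|\mb w\|\le\xi/C_2,
\label{window}
\end{equation}
then the iterates of UAMP-SBL from the prescribed initialization satisfy
\begin{equation}
\|\hx^t-\mb x\|\ge0.9\,(1.4)^{t-1}\|\mb x\|\quad\text{for all }t\ge1 .
\end{equation}
Its stopping statistic $\|\hx^{t+1}-\hx^t\|^2/\|\hx^{t+1}\|^2$ always exceeds $1/2$.
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

Here $\mb A$ has unit-norm columns and condition number $\sqrt5$, and least squares recovers $\mb x$ with error at most $\sqrt2\|\mb w\|$. The noise may be zero. The amplitude range in \eqref{window} is nonempty only for large $N$. We use it to control the first iteration and make no claim for other amplitudes.

\section{Numerical Values of the Bounds}

Table \ref{tab} evaluates the bounds for $M=800$ and $N=1000$, the size used in the experiments of \cite{luo}, with $\theta_s=\theta_x=\theta$. The entries come from the formulas above and involve no simulation. The guarantee for UAMPv2 uses $\mu<N$, which is shown in Appendix C. Even at this size, half-averaged UAMP is safe with a damping factor more than twice as large as one at which the other three algorithms can fail.

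\begin{table}[h]
\centering
\caption{Worst-case damping for $800\times1000$ matrices}
\label{tab}
\begin{tabular}{lcc}
\hline
 & Always converges & Can diverge\\
\hline
AMP & $\theta\le0.068$ & $\theta\ge0.071$\\
UAMPv1 & $\theta\le0.068$ & $\theta\ge0.127$\\
UAMPv2 & $\theta\le0.061$ & $\theta\ge0.090$\\
Half-averaged UAMP & $\theta\le0.301$ & $\theta\ge0.427$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that a unitary transformation fixed before the precisions are known cannot remove the need for damping in the AMP-based E-step of SBL. Over all such transformations and averaging rules, the best worst-case product of constant damping factors is of order $1/\min\{M,\sqrt N\}$. Half-averaged UAMP attains this order for $M\ge\sqrt N$. These results do not cover time-varying or coordinate-wise damping, or other iterations such as vector AMP. Open problems include the exact constant, and the convergence of half-averaged UAMP when the hyperparameters are updated in every iteration.

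\appendices

\section{Proof of Proposition \ref{crit}}

\subsubsection{Variances}
Lines 1, 3, 5 and 7 iterate the map
\[
f(\btau)=\one./\big(\bgam+\mb S_q^T(\one./(\mb S_p\btau+\beta^{-1}\one))\big).
\]
On $\btau\ge\mb0$, this map is positive and monotone. It satisfies $f(c\btau)<cf(\btau)$ for $c>1$, and $f(\btau)\le\btau$ at $\btau=\one./\bgam$. By Yates' theorem \cite{yates}, a map with these properties has a unique fixed point, to which its iterates converge from every starting point. For the standard rules, this conclusion is Theorem 1 of \cite{rsfs}.

\subsubsection{Means}
With the current variances, Lines 2, 4, 6 and 8 read
\begin{align*}
\mb s^t&=\mb s^{t-1}+\theta_s\btau_s\cdot(\mb r-\bPhi\hx^t-\beta^{-1}\mb s^{t-1}),\\
\hx^{t+1}&=\hx^t+\theta_x\btau_x^{t+1}\cdot(\bPhi^T\mb s^t-\mb\Gamma\hx^t).
\end{align*}
The pair $(\beta(\mb r-\bPhi\mb x^\star),\mb x^\star)$ is a fixed point for all values of the variances. At the limiting variances, multiply $\mb s$ by $(\theta_s\mb T_s)^{-1/2}$ and $\hx$ by $(\theta_x\mb T_x)^{-1/2}$. The recursion becomes
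\begin{equation}
\mb s'=\mb{Es}-\mb{Gx}+\tilde{\mb r},\qquad \mb x'=\mb{Fx}+\mb G^T\mb s',
\label{lin}
\end{equation}
where $\tilde{\mb r}=(\theta_s\mb T_s)^{1/2}\mb r$, $\mb G=\sqrt{\theta_s\theta_x}\,\tilde{\bPhi}$, and
\[
\mb E=\mb I-\theta_s\beta^{-1}\mb T_s,\qquad\mb F=\mb I-\theta_x\mb T_x\mb\Gamma .
\]
The diagonal entries of $\mb E$ and $\mb F$ lie in $[1-\theta_s,1)$ and $[1-\theta_x,1)$, respectively. The matrix of \eqref{lin} is
\begin{equation}
\mb C=\begin{bmatrix}\mb E&-\mb G\\ \mb G^T\mb E&\mb F-\mb G^T\mb G\end{bmatrix}.
\label{C}
\end{equation}

Let $(\mb s,\mb x)$ be a complex eigenvector whose eigenvalue satisfies $|z|\ge1$. Then
\begin{equation}
(z\mb I-\mb E)\mb s=-\mb{Gx},\qquad(\mb I-\mb F/z)\mb x=\mb G^T\mb s .
\label{eig}
\end{equation}
If one of $\mb s$ and $\mb x$ vanished, so would the other. Hence $a=\|\mb s\|^2$ and $b=\|\mb x\|^2$ are positive. Put $e=\mb s^H\mb{Es}/a$ and $f=\mb x^H\mb{Fx}/b$, both in $[0,1)$. Taking inner products in \eqref{eig} and conjugating the second identity gives
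\[
(z-e)a+(1-f/\bar z)b=0 .
\]
This excludes real $z\ge1$. It can also be written as $z(a-fb/|z|^2)=ea-b$. For non-real $z$, both sides must vanish, which gives $|z|^2=ef<1$, a contradiction. Therefore $z=-\zeta$ with $\zeta\ge1$. Eliminating $\mb s$ from \eqref{eig} shows that such a number is an eigenvalue exactly when
\[
\mb H(\zeta)=\mb I+\mb F/\zeta-\mb G^T(\zeta\mb I+\mb E)^{-1}\mb G
\]
is singular.

\subsubsection{Convergence}
Suppose that $\|\mb G\|^2=\theta_s\theta_x\mu<(2-\theta_s)(2-\theta_x)$. The function $(1+(1-\theta_x)/\zeta)(\zeta+1-\theta_s)$ is increasing for $\zeta\ge1$, so it exceeds $\|\mb G\|^2$ there. Thus $\mb H(\zeta)\succ0$ for all $\zeta\ge1$, and $\mb C$ has spectral radius less than $1$. For any initialization, the deviation from the fixed point is multiplied in each iteration by a matrix that tends to $\mb C$ in the rescaled coordinates. In a norm in which $\mb C$ is a strict contraction, these matrices are eventually uniform contractions. Hence the deviation tends to zero.

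\subsubsection{Divergence}
Suppose that $\|\mb G\|^2>4$. Then $\mb H(1)\preceq2\mb I-\mb G^T\mb G/2$ has a negative eigenvalue, whereas $\mb H(\zeta)\to\mb I$ as $\zeta\to\infty$. So $\mb C$ has an eigenvalue $z<-1$. A corresponding real left eigenvector $(\mb a,\mb b)$ satisfies
\[
\mb E(\mb a+\mb{Gb})=z\mb a,\qquad \mb{Fb}-\mb G^T(\mb a+\mb{Gb})=z\mb b .
\]
Here $\mb a+\mb{Gb}\ne\mb0$, since otherwise $\mb a$ and $\mb b$ would both vanish. Under \eqref{lin}, the scalar $\psi=\mb a^T\mb s+\mb b^T\mb x$ obeys $\psi'=z\psi+(\mb a+\mb{Gb})^T\tilde{\mb r}$. For a fixed initial value, it is unbounded unless $\mb y$ lies in one affine hyperplane. If $\hx^t$ were bounded, $\mb s^t$ would be bounded too, because $\|\mb E\|<1$. So $\hx^t$ is unbounded for almost every $\mb y$. \hfill$\square$

\section{Proof of Theorem \ref{lower}}

We use Kashin's theorem \cite{kashin} in the following form (see \cite[Lecture 4]{ball}). There is an absolute constant $c_0>0$ such that, for every $k$, $\mathbb R^k$ has two orthonormal bases $\mb u_1,\dots,\mb u_k$ and $\mb u_{k+1},\dots,\mb u_{2k}$ with
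\begin{equation}
\sum_{i=1}^{2k}|\mb u_i^T\mb f|\ge c_0\sqrt k\,\|\mb f\|\quad\text{for all }\mb f\in\mathbb R^k.
\label{kashin}
\end{equation}

\subsubsection{Construction}
Let $\chi_i=1$ for $i\le k$ and $\chi_i=-1$ for $k<i\le2k$. For each $i$, choose an orthonormal basis $\mb d_{i1},\dots,\mb d_{ik}$ of $\mathbb R^k$ with $\sum_j\mb d_{ij}=\chi_i\sqrt k\,\mb u_i$. It is obtained by applying to the standard basis an orthogonal map that sends $\one$ to $\chi_i\sqrt k\,\mb u_i$. Let $\mb A_0$ be the $2k\times2k^2$ matrix with columns
\[
\frac1{\sqrt2}\begin{bmatrix}\mb u_i\\ \mb d_{ij}\end{bmatrix},\qquad 1\le i\le2k,\quad1\le j\le k .
\]
We call the $k$ columns with the same $i$ a cluster. The Gram matrix of a cluster is $\frac12(\mb I+\one\one^T)$. Since $\sum_i\mb u_i\mb u_i^T=2\mb I$ and $\sum_i\chi_i\mb u_i\mb u_i^T=\mb0$, we have $\mb A_0\mb A_0^T=k\mb I$.

To obtain $\mb A$, repeat the columns of $\mb A_0$ cyclically until there are $N$ of them, and append $M-2k$ zero rows. There are $L=\lfloor N/(2k^2)\rfloor\ge1$ complete copies of $\mb A_0$. Let $\cS_1,\dots,\cS_J$ be their clusters, so that $J=2kL\le N$, and extend $\mb u_i$ and $\chi_i$ periodically in $i$. The nonzero eigenvalues of $\mb{AA}^T$ lie between $kL$ and $k(L+1)\le J$. This proves (a) and gives $\|\mb A\|^2\le J$.

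\subsubsection{Bounds on the variances}
Fix a design, and mark the limiting variances for $\bgam^{(i)}$ by the superscript $(i)$. The column sums of $|\bPhi|^{.2}$ equal $1$, and its row sums are at most $\|\mb A\|^2\le J$. Multiplication by doubly stochastic matrices preserves both properties, so $\mb S_p$ and $\mb S_q$ share them.

Since $\tau_{s,m}^{(i)}\le1$, Line 5 gives $1/\tau_{q,n}^{(i)}\le1$. Line 7 then gives
\begin{equation}
\tfrac12\le\tau_{x,n}^{(i)}\le1\ \ (n\in\cS_i),\qquad\tau_{x,n}^{(i)}\le\tfrac1N\ \ (n\notin\cS_i).
\label{taux}
\end{equation}
The clusters are disjoint, so $\sum_i\tau_{x,n}^{(i)}\le1+J/N\le2$ for each $n$. Lines 1 and 3 now yield, for every $m$,
\begin{equation}
\sum_{i=1}^J\frac1{\tau_{s,m}^{(i)}}=J+\sum_n[\mb S_p]_{mn}\sum_{i=1}^J\tau_{x,n}^{(i)}\le3J .
\label{budget}
\end{equation}

\subsubsection{Averaging over the clusters}
Let $\mb f_m\in\mathbb R^k$ consist of the first $k$ entries of row $m$ of $\mb Q$. Then $\sum_m\mb f_m\mb f_m^T=\mb I$, and in particular $\sum_m\|\mb f_m\|^2=k$. Define
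\[
\ell_i=\sum_m\tau_{s,m}^{(i)}(\mb u_i^T\mb f_m)^2\in[0,1].
\]
By the Cauchy--Schwarz inequality, \eqref{budget} and \eqref{kashin},
\[
\sum_{i=1}^J\tau_{s,m}^{(i)}(\mb u_i^T\mb f_m)^2\ge\frac{\big(\sum_{i=1}^J|\mb u_i^T\mb f_m|\big)^2}{3J}\ge\frac{L^2c_0^2k\|\mb f_m\|^2}{3J}.
\]
Summing over $m$ gives $\sum_i\ell_i\ge c_0^2J/12$. Put $c_1=c_0^2/24$. The $\ell_i$ are at most $1$ and have mean at least $2c_1$. Hence at least $c_1J$ of them satisfy $\ell_i\ge c_1$.

Fix such an $i$, and let $\mb z=\one_{\cS_i}/\sqrt k$. The vector $\mb{Az}$ consists of the blocks $\sqrt{k/2}\,\mb u_i$, $\chi_i\mb u_i/\sqrt2$ and $\mb0$. The triangle inequality and $\mb T_s\preceq\mb I$ give
\[
\|\mb T_s^{1/2}\bPhi\mb z\|\ge(\sqrt{k\ell_i}-1)/\sqrt2 .
\]
By \eqref{taux}, $\|\mb T_x^{-1/2}\mb z\|\le\sqrt2$. Therefore $\sqrt\mu\ge(\sqrt{c_1k}-1)/2$.

Set $C_1=64/c_1$, and suppose that $\theta_s\theta_x>C_1/k$. As $\theta_s\theta_x\le1$, we have $c_1k>64$, so $\mu\ge c_1k/16$. Thus $\theta_s\theta_x\mu>4$, and (b) follows from Proposition \ref{crit}.

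\subsubsection{Spectral radius}
Let $M=N$, and let $\mb C$ be as in \eqref{C}. In $\mb I-\mb C$, subtract $\mb G^T$ times the first block row from the second, and factor out the damping. This gives
\[
\det(\mb I-\mb C)=(\theta_s\theta_x)^N\det\mb K,\qquad
\mb K=\begin{bmatrix}\mb T_s&\tilde{\bPhi}\\-\tilde{\bPhi}^T&\mb T_x\mb\Gamma\end{bmatrix}.
\]
Each block of $\mb K$ has squared Frobenius norm at most $N$. The arithmetic-geometric mean inequality, applied to the $2N$ squared singular values, gives $|\det\mb K|\le2^N$. So some eigenvalue $z$ of $\mb C$ satisfies $|1-z|\le\sqrt{2\theta_s\theta_x}$. This proves (c) when $\theta_s\theta_x\le C_1/k$. Otherwise, $\mb C$ has an eigenvalue below $-1$ by Appendix A. \hfill$\square$

\section{Proof of Theorem \ref{upper}}

At the limiting variances, let $\bar\tau=\one^T\btau_x/N$ and $\rho_n=\tau_{x,n}/\bar\tau$, so that $\sum_n\rho_n=N$. Put $\mb B=\bar\tau\bPhi^T\mb T_s\bPhi$.

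Because $\mb Q=\mb U^T$, we have $\bPhi\bPhi^T=\Diag(\bm\lambda)$. Line 1 gives $\btau_p=\bar\tau\bm\lambda$. The nonzero eigenvalues of $\mb B$ therefore have the form $\bar\tau\lambda_m/(\bar\tau\lambda_m+\beta^{-1})$, so $\|\mb B\|<1$. Line 5 gives $B_{nn}=\bar\tau/\tau_{q,n}$, so $\rho_nB_{nn}=\tau_{x,n}/\tau_{q,n}<1$.

By \eqref{mu}, $\mu=\|\mb B^{1/2}\Diag(\bm\rho)\mb B^{1/2}\|$. Hence $\mu=\sum_n\rho_nz_n^2$, where $\mb z=\mb B^{1/2}\mb u$ for some unit vector $\mb u$. We have $\|\mb z\|<1$. We also have $z_n^2\le B_{nn}$, so $\sqrt{\rho_n}|z_n|\le1$. It follows that
\[
\mu\le\sum_n\sqrt{\rho_n}\,|z_n|\le\Big(\sum_n\rho_n\Big)^{1/2}\|\mb z\|<\sqrt N .
\]
Convergence follows from Proposition \ref{crit}. \hfill$\square$

For UAMPv2, the bound $\|\mb B\|<1$ remains valid and gives $\mu<\max_n\rho_n\le N$.

\section{Proofs of Theorem \ref{const} and Proposition \ref{existing}}

Let $\beta=1$ and fix a design. By Proposition \ref{crit}, it is enough to bound $\mu^*=\sup_{\bgam}\mu$ from below.

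\subsubsection{Prescribing the variances}
Given $\btau\ge\mb0$, compute $\btau_s$ and $\btau_q$ from $\btau_x=\btau$ by Lines 1, 3 and 5. Let $\mu(\btau)$ be the resulting value of \eqref{mu}. Call $\btau$ \emph{admissible} if $\tau_n<\tau_{q,n}$ for all $n$. A positive admissible $\btau$ is the variance fixed point for the precisions $\gamma_n=1/\tau_n-1/\tau_{q,n}>0$. Admissibility is an open condition and $\mu(\btau)$ is continuous. Hence $\mu^*\ge\mu(\btau)$ for every admissible $\btau$, including those with zero entries.

\subsubsection{Repeated columns}
Suppose that column $\bm\phi_n$ of $\bPhi$ occurs at least $j$ times. Let $\cS$ index $j$ of its copies, and take $\btau=u\one_{\cS}$ with $u>0$. Then
\[
\mu(\btau)=jh_n(u),\qquad h_n(u)=u\,\bm\phi_n^T\mb T_s\bm\phi_n .
\]
Under the vector rule, $\btau$ is admissible exactly when $h_n(u)<1$, and
\[
h_n(u)=\sum_m\frac{u\Phi_{mn}^2}{1+ju\Phi_{mn}^2}.
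\]
If $\bm\phi_n$ has at least $j$ nonzero entries, this continuous function takes every value in $(0,1)$. We obtain the following fact.

\smallskip\noindent(R) \emph{Under the vector rule, if a column of $\bPhi$ occurs at least $j$ times and has at least $j$ nonzero entries, then $\mu^*\ge j$.}\smallskip

\subsubsection{Proof of Theorem \ref{const}}
Choose a positive definite $2k\times2k$ matrix whose $k(2k+1)$ entries on and above the diagonal are algebraically independent over $\mathbb Q$. Almost every positive definite matrix has this property. Write it as $\mb D^T\mb D$, with $\mb D$ of size $M\times2k$. Form $\mb A$ from the normalized columns of $\mb D$, using each at least $k$ times. This is possible because $2k\le M$ and $2k^2\le N$.

Let $\mb Q$ be unitary. The entries of $\mb D^T\mb D=(\mb{QD})^T(\mb{QD})$ lie in the field generated over $\mathbb Q$ by the nonzero entries of $\mb{QD}$. That field has transcendence degree at least $k(2k+1)$, so there are at least this many nonzero entries. Some column of $\mb{QD}$ therefore has more than $k$ of them. For the vector rule, (R) gives $\mu^*\ge k$.

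For the other two rules, take $j=k$. Then $\btau_p=ku\bm\lambda/N$, whichever column is selected. The average of $h_n$ over all $N$ columns is
\[
\bar h(u)=\sum_m\frac{u\lambda_m/N}{1+ku\lambda_m/N}.
\]
Since $\bPhi$ has rank $2k$, the limit of $\bar h(u)$ as $u\to\infty$ is at least $2$. Fix $\alpha\in(0,1)$. For the half-averaged rule, admissibility means $h_n(u)<1$, and we choose $u$ with $\max_nh_n(u)=\alpha$. For the fully averaged rule, it means $\bar h(u)<1$, and we choose $u$ with $\bar h(u)=\alpha$. In both cases, an index $n$ maximizing $h_n(u)$ gives an admissible $\btau$ with $\mu(\btau)\ge k\alpha$. Letting $\alpha\to1$ gives $\mu^*\ge k$. \hfill$\square$

\subsubsection{Proof of Proposition \ref{existing}}
For (a), apply (R) to $\mb A=\one\one^T/\sqrt M$ with $j=\min\{M,N\}$.

For (b), let $j=N/4$ and $\mb L=\Diag(j^2+1,\dots,j^2+j)$. The $j\times2j$ matrix $\mb D=[\one\one^T,\ (\mb L-j\one\one^T)^{1/2}]$ satisfies $\mb{DD}^T=\mb L$. For small $\delta>0$, let
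\[
\mb A=\begin{bmatrix}\mb h^T&\mb h^T\\ \delta\mb D&-\delta\mb D\end{bmatrix},
\]
where $\mb h>\mb0$ is chosen to make the columns of unit norm. Append zero rows if $M>j+1$. The nonzero rows are orthogonal, and their norms are distinct for small $\delta$. So $\mb U^T\mb A$ equals $\mb A$ up to the order and signs of its rows. The first $j$ columns coincide and have $j+1$ nonzero entries. By (R), $\mu^*\ge N/4$.

For (c), let the first column of $\mb A$ be the first standard basis vector, and let all other columns be the second one. Again $\mb U^T\mb A$ equals $\mb A$ up to the order and signs of its rows. Take $\tau_1=u$ and $\tau_n=u/(N-1)$ for $n>1$, so that the mean variance is $\bar\tau=2u/N$. Only two of the $\lambda_m$ are nonzero. Hence $1/\tau_q<2/(N\bar\tau)=1/u$, and $\btau$ is admissible. The first column of $\tilde{\bPhi}$ gives $\mu(\btau)\ge u/(1+2u/N)$. Letting $u\to\infty$ gives $\mu^*\ge N/2$. \hfill$\square$

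\section{Proof of Theorem \ref{sbl}}

We first fix a small absolute constant $\eta>0$ and then take $C_2$ large in terms of $\eta$. Condition \eqref{window} forces $N\ge C_2^8$. The constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $C_2\to\infty$. For vectors, both symbols refer to the norm.

\subsubsection{Two estimates}
The $\lambda_m$ are the eigenvalues of $\mb W$, and their sum is $N$. We have $\mb{Wv}=\frac52\mb v$, and all other eigenvalues equal $\frac12$ or $1$. By Line 5, the scalar $\tau_q$ is a weighted harmonic mean of the numbers $\sigma_t^2+\bar\tau_t\lambda_m$. Therefore
\begin{equation}
\begin{aligned}
&\sigma_t^2\le\tau_q\le\sigma_t^2+\tfrac52\bar\tau_t,\\
&\mb q=\hx^t+\bPhi^T\mb z^t+O(\bar\tau_t\|\mb z^t\|/\sigma_t^2).
\end{aligned}
\label{F1}
\end{equation}
By \eqref{gam}, each $\gamma_n^{t+1}$ is at most $(1+2\epsilon_t)/\bar\tau_{t+1}$. Using this in the first term of \eqref{eps}, and Jensen's inequality in the second, gives
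\begin{equation}
4\epsilon_{t+1}^2\le\log\big(1+\|\hx^{t+1}\|^2/(N\bar\tau_{t+1})\big).
\label{F2}
\end{equation}

Let $\mb e^t=\hx^t-\mb x$, $R_t=|\mb v^T\mb e^t|$ and $\mb\Pi=\mb I-\mb{vv}^T$. We prove the following statements by induction for $t\ge1$:
\begin{enumerate}
\item[(H1)] $R_t\ge0.9(1.4)^{t-1}\xi$ and $\|\mb\Pi\mb e^t\|\le\eta^2R_t$;
\item[(H2)] $\bar\tau_t\le\eta^3R_t^2/N$;
\item[(H3)] $\sigma_{t-1}^2\ge R_t^2/(10N)$ and $\|\mb s^{t-1}\|\le20N/R_t$;
\item[(H4)] $\gamma_n^t\le\eta^3N/R_t^2$ for $n\le4$, and $\epsilon_t\le\log N$.
\end{enumerate}

\subsubsection{The first iteration}
Here $\mb z^0=\xi\bPhi\mb v+\mb U^T\mb w$, so $\|\mb z^0\|^2=(\frac52+o(1))\xi^2$. In \eqref{sig}, we have $1\le\kappa_m\le\frac72$. Since $N/\xi^2=o(1)$, it follows that
\[
0.2\,\xi^2/N\le\sigma_0^2\le3\xi^2/N,\qquad\|\mb s^0\|\le\|\mb z^0\|/\sigma_0^2\le8N/\xi .
\]
By \eqref{F1}, $\mb q=\frac52\xi\mb v+o(\xi)$ and $1+\tau_q=(1+o(1))\sigma_0^2$. Hence $\hx^1=\mb q/(1+\tau_q)$ has norm $O(N/\xi)=o(\xi)$, and each of its first four entries is at least $N/(3\xi)$. Also $\bar\tau_1=\tau_q/(1+\tau_q)\in[\frac12,1]$.

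Thus $R_1=(1+o(1))\xi$, and (H1)--(H3) hold for $t=1$. For $n\le4$, \eqref{gam} and \eqref{window} give $\gamma_n^1=O(\xi^2/N^2)=o(N/\xi^2)$. By \eqref{F2}, $\epsilon_1=o(1)$. So (H4) holds as well.

\subsubsection{The induction step}
Assume (H1)--(H4) at time $t$, and write $R=R_t$. By \eqref{window} and (H1)--(H3),
\[
\mb z^t=-\bPhi\mb e^t+\mb U^T\mb w+\bar\tau_t\bm\lambda\cdot\mb s^{t-1}=-\bPhi\mb e^t+O(\eta^3R).
\]
Hence $\|\mb z^t\|^2=(\frac52+O(\eta^3))R^2$. Moreover, $\bar\tau_t/\sigma_{t-1}^2\le10\eta^3$. From \eqref{sig} and \eqref{F1}, we obtain
\begin{align}
\sigma_t^2,\ \tau_q&=(\tfrac52+O(\eta^3))R^2/N,\label{st}\\
\mb q&=\mb x+(\mb I-\mb W)\mb e^t+O(\eta^3R).\nonumber
\end{align}
The vector $\mb x+(\mb I-\mb W)\mb e^t$ has norm $O(R)$ and is supported on the first four coordinates. On these coordinates, Line 8 divides $\mb q$ by $1+O(\eta^3)$, by (H4) and \eqref{st}. The rest of $\mb q$ has norm $O(\eta^3R)$, and Line 8 can only shrink it. Therefore
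\begin{equation}
\mb e^{t+1}=(\mb I-\mb W)\mb e^t+O(\eta^3R).
\label{rec}
\end{equation}
This gives $R_{t+1}=(\frac32+O(\eta^3))R$ and $\|\mb\Pi\mb e^{t+1}\|\le\frac12\eta^2R+O(\eta^3R)$. For small $\eta$, (H1) follows at time $t+1$.

In Line 7, use $\tau_{x,n}^{t+1}\le\tau_q$ for $n\le4$. For $n>4$, use $\tau_{x,n}^{t+1}\le1/\gamma_n^t\le(\hat x_n^t)^2+\bar\tau_t$ and $\hat x_n^t=[\mb\Pi\mb e^t]_n$. Then
\[
\bar\tau_{t+1}\le\big(O(1/N)+\eta^4+\eta^3\big)R^2/N\le\eta^3R_{t+1}^2/N,
\]
which is (H2). Statement (H3) follows from \eqref{st} and $\|\mb s^t\|\le\|\mb z^t\|/\sigma_t^2\le N/R$.

Since $R_{t+1}\ge1.26\,\xi$, for $n\le4$ we have
\[
|\hat x_n^{t+1}|\ge\tfrac12(R_{t+1}-\xi)-\eta^2R_{t+1}\ge R_{t+1}/10 .
\]
Thus $\gamma_n^{t+1}\le100(1+2\log N)/R_{t+1}^2\le\eta^3N/R_{t+1}^2$. The first four terms in Line 7 give $\bar\tau_{t+1}\ge\tau_q/N\ge R^2/N^2$. By \eqref{F2}, $4\epsilon_{t+1}^2\le\log(1+O(N))$. This proves (H4) and completes the induction.

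The error bound of the theorem follows from (H1). The stopping statistic equals $1$ at $t=0$. For $t\ge1$, \eqref{rec} gives $\|\hx^{t+1}-\hx^t\|\ge2.4R$ and $\|\hx^{t+1}\|\le\xi+\|\mb e^{t+1}\|\le2.7R$, so the statistic exceeds $1/2$. \hfill$\square$

\end{document}
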